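# Minkowski Dimension, Heavy Tails, and the Trajectories of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractal generalization bounds for stochastic gradient descent (SGD) were built on the idea that heavier tails produce trajectories of lower dimension. This has been proved for continuous-time processes that are postulated as models of SGD. We prove it for the algorithm itself. We consider SGD on $n$ data points, with a smooth nonlinear model and small label noise, near an interpolating minimum. Let $\kappa$ be the tail index that minibatch sampling induces on the iterates. For a constant step-size, a fixed batch size and a quantitatively non-degenerate tangent kernel, we show that the box-counting dimension of the trajectory is $\kappa(1-O(\log^2 n/n))$, and that a deficit of order $1/n$ is unavoidable. If the step-size is randomly perturbed, however slightly, the trajectory of the predictions has dimension exactly $(1/\kappa+1/n)^{-1}$. These exponents do not involve the number of parameters and can exceed $2$. The Hausdorff dimension does not detect them: it vanishes on every local scaling limit of the trajectory. As an application, we identify the leading constant in the uniform deviation of a held-out risk along the trajectory.

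## 1 Introduction

Fitting a model with weights $w\in\mathbb R^d$ to $n$ labelled points by least squares means solving

$$\min_{w\in\mathbb R^d}\ \frac1{2n}\sum_{i=1}^n r_i(w)^2,\tag{1}$$

where $r_i(w)$ is the prediction on the $i$-th input minus its label. For a neural network, (1) is non-convex and $d$ is often much larger than $n$. We study SGD with label noise,

$$w_{k+1}=w_k-\frac{\eta}{b}\sum_{i\in B_k}\big(r_i(w_k)-\varepsilon\xi_{k,i}\big)\nabla r_i(w_k).\tag{2}$$

Here $\eta$ is the step-size, $B_k$ is a random minibatch of size $b$, the $\xi_{k,i}$ are random signs, and $\varepsilon$ is small. The noise keeps the algorithm moving after the data have been fitted.

Şimşekli, Sener, Deligiannidis and Erdogdu [SSDE20] proposed to measure the capacity of SGD by the fractal dimension of its trajectory. They assume that SGD is well approximated by a Feller process and bound the Hausdorff dimension of that process by its tail index, using [Sch98]. They then assume that the Hausdorff and Minkowski dimensions agree, which turns this into a bound on covering numbers. Later work sharpened the passage from geometry to generalization [BLGS21, DDS23, DVDS24, ADS+24, TBD+25]. In those bounds the dimension, or a related statistic, is an input that is estimated numerically.

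A separate line of work explains why SGD has heavy tails. Its linearization multiplies random matrices, and the theory of Kesten [Kes73, GLP16] gives a power law with some index $\kappa$ [GSZ21, HM21, DM24]. The same matrices govern the stability of interpolating minima [CE24], and large loss spikes have been studied through large deviations [GH26].

These two theories concern different scales. The dimension of a Feller process is set by its small jumps, whereas $\kappa$ describes large excursions. Moreover, a run of SGD is a finite set, so its dimension must be read from covering numbers over a range of scales. Hodgkinson et al. [HSKM22] therefore work with lower tail exponents, and Camuto et al. [CDE+21] with the dimension of an invariant measure. Birdal et al. [BLGS21] attribute the topology of observed trajectories to heavy tails and note that they lack a proof. To our knowledge, no theorem identifies the dimension of the trajectory of (2) with its tail index.

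We prove such a theorem. Our contributions are as follows.

1. For constant step-size SGD on a finite dataset, we bound the covering numbers of the trajectory from both sides, at all scales between the noise level and the largest loss spike. Under a non-degeneracy condition, both exponents equal $\kappa$ up to a relative error of order $1/n$, ignoring logarithms (Theorem 1). No continuous-time approximation is used.
2. For randomly perturbed step-sizes we obtain the exact law $1/\dim=1/\kappa+1/n$, for every $n\ge2$ (Theorem 2).
3. We show that the Hausdorff and Minkowski dimensions of the scaling limits differ (Theorem 3), and that the Minkowski dimension gives the sharp capacity (Theorem 4).

The main difficulty is the lower bound. There are only finitely many minibatches, so different spikes might nearly coincide. Dimension theory for finitely many matrices usually excludes such overlaps by separation or Diophantine conditions [HS17]. We use a property specific to SGD: in the basis of per-sample gradients, each step changes only $b$ coordinates. The position of a spike therefore records many of the samples that produced it.

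## 2 Technical Background

**Fractal dimensions.** For a bounded set $F$, let $N_\delta(F)$ be the least number of closed balls of radius $\delta$ that cover $F$. The Minkowski dimensions $\underline{\dim}_{\rm M}F$ and $\overline{\dim}_{\rm M}F$ are the lower and upper limits of $\log N_\delta(F)/\log(1/\delta)$ as $\delta\to0$. The Hausdorff dimension $\dim_{\rm H}F$ is at most $\underline{\dim}_{\rm M}F$, and it is zero when $F$ is countable. The persistent homology dimension used in [BLGS21] equals $\overline{\dim}_{\rm M}F$ [KLS06].

**The tail index.** For bounded i.i.d. random matrices $M_1,M_2,\dots$ and $s>0$, put

$$\Lambda(s)=\lim_{k\to\infty}\frac1k\log\mathbb E\|M_k\cdots M_1\|^s,\qquad \kappa=\sup\{s>0:\Lambda(s)<0\},\tag{3}$$

with $\sup\emptyset=0$. By submultiplicativity the limit is an infimum over $k$, so the condition $\Lambda(s)<0$ survives small perturbations of the matrices. The function $\Lambda$ is convex and $\Lambda(s)/s$ is nondecreasing. If $0<\kappa<\infty$, it follows that $\Lambda<0$ on $(0,\kappa)$ and $\Lambda>0$ on $(\kappa,\infty)$. This $\kappa$ is the exponent in Kesten's theorem. Our proofs use only the definition (3).

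## 3 Tail Index, Dimension, and Generalization

**Mathematical setup.** Let $r=(r_1,\dots,r_n)$ be of class $C^3$, and let $r(w_*)=0$. We run (2) from $w_0=w_*$. The $B_k$ are uniform $b$-element subsets of $\{1,\dots,n\}$ with $1\le b<n$, the signs are uniform, and all these variables are independent. Define

$$g_i=\sqrt\eta\,\nabla r_i(w_*),\qquad K_{ij}=\langle g_i,g_j\rangle,\qquad M_B=I-\frac1b\sum_{i\in B}g_ig_i^\top .$$

Thus $K$ is $\eta$ times the Gram matrix of the tangent kernel. We let $M_B$ act on $E=\operatorname{span}(g_1,\dots,g_n)$, and define $\kappa$ by (3) for a uniform minibatch $B$.

**H1.** *$K$ is invertible, and the graph with edges $\{i,j\}$ for which $K_{ij}\ne0$ is connected.*

**H2.** *$0<\kappa<\infty$.*

H2 is the heavy-tailed regime: the linearization contracts in some moment, but some minibatch is unstable.

We follow SGD until its first spike of height $\rho$, with a harmless cutoff far from $w_*$:

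$$\tau=\inf\{k:|r(w_k)|>\rho\ \text{ or }\ |w_k-w_*|>1\},\qquad \mathcal W=\overline{\{w_k:k\le\tau\}}.$$

For $\zeta>0$, call $(\varepsilon,\rho)$ *$\zeta$-admissible* if

$$0<\varepsilon\le\rho\le1\qquad\text{and}\qquad \varepsilon^2(\rho/\varepsilon)^{\kappa+\zeta}\le\rho .$$

The second condition is automatic when $\kappa+\zeta\le2$. Otherwise, it ends the run before the slow drift along the manifold of minima [LWA22] exceeds the size of the spikes.

We first record that $\kappa$ is the tail index of the nonlinear iterates. All proofs are in the supplementary document.

**Proposition 1.** *Assume H1 and H2. For all $\zeta,\gamma>0$ there are $C,\rho_0>0$ such that the following holds for every $\zeta$-admissible pair with $\rho\le\rho_0$. With probability at least $1-\gamma$, we have $\tau\le C(\rho/\varepsilon)^{\kappa+\zeta}$ and*

$$C^{-1}(\rho/u)^{\kappa-\zeta}\le\#\{k\le\tau:|r(w_k)|>u\}\le C(\rho/u)^{\kappa+\zeta}\qquad\text{for all }u\in[\varepsilon,\rho].$$

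**The dimension of the trajectory.** We use the following finite-scale notion.

**Definition 1.** A family of random sets $F=F_{\varepsilon,\rho}$ *has dimension in* $[d_-,d_+]$ if for all $\zeta,\gamma>0$ there are $C,\rho_0>0$ such that, for every $\zeta$-admissible pair with $\rho\le\rho_0$, with probability at least $1-\gamma$,

$$C^{-1}(\rho/\delta)^{d_--\zeta}\le N_\delta(F)\le C(\rho/\delta)^{d_++\zeta}\qquad\text{for all }\delta\in[\varepsilon,\rho].$$

The constants may depend on the model and the data, but not on $\varepsilon$, $\rho$ or $\delta$. The lower bound for a constant step-size uses one more assumption.

**H3.** *There are $t\in(0,1/n]$, $\chi\in(0,1]$ and $D\ge1$ such that:*

- *(a) $tI\preceq K\preceq t^{-1}I$, and $\|M_B^{-1}\|\le t^{-1}$ for every $B$.*
- *(b) If $c\in\mathbb R^n$ has at most $n/16$ nonzero entries, then $|(Kc)_i|\ge t|c|$ for at least $3n/4$ indices $i$.*
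- *(c) $\max_B\|M_B\|\ge e^\chi$.*
- *(d) $\mathbb E\sum_j\log^+(1/|\lambda_j(M_B)|)\le Db$, where the $\lambda_j(M_B)$ are the eigenvalues of $M_B$.*

Part (b) is an uncertainty principle in the spirit of [DS89]: a combination of few gradients changes most predictions. Under H2, assumption H3 holds for some $t,\chi,D$ whenever all minors of $K$ are nonzero and all $M_B$ are invertible. Section 4 shows that (b) typically holds with $t=n^{-O(1)}$.

**Theorem 1.** *Assume H1–H3. There is a constant $C_D$, depending only on $D$, such that $\mathcal W$ has dimension in*

$$\Big[\ \kappa(1-\Delta_n),\ \ \kappa\Big(1-\frac{\kappa}{2(n+\kappa)}\Big)\Big],\qquad\text{where}\qquad \Delta_n=\frac{C_D\,b\log^2(1/t)}{\chi\min(\kappa,1)\,n}.$$

*The upper bound needs only H1 and H2.*

Suppose that $b$, $D$, $1/\chi$ and $1/\kappa$ stay bounded and $t=n^{-O(1)}$. Then the relative gap between the dimension and the tail index lies between $c/n$ and $C\log^2n/n$. Neither endpoint depends on $d$, and the architecture enters them only through $K$.

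An exact value is available after a random perturbation, a device used for self-affine sets in [JPS07]. Fix any $\sigma\in(0,1)$. In *perturbed SGD*, step $k$ uses the step-size $\eta\alpha_k$, with independent $\alpha_k$ uniform on $[1-\sigma,1+\sigma]$. Its tail index is defined from the matrices $I-\frac\alpha b\sum_{i\in B}g_ig_i^\top$.

**Theorem 2.** *Assume H1 and H2 for perturbed SGD. Then the trajectory of the residuals, $r(\mathcal W)$, has dimension in $[d_*,d_*]$, where*

$$\frac1{d_*}=\frac1\kappa+\frac1n .$$

*The set $\mathcal W$ has dimension between $d_*$ and the upper endpoint in Theorem 1.*

The index in the Feller bound of [SSDE20] is at most $2$, but $d_*$ need not be. Take $b=1$ and choose $\eta$ so that $(1+\sigma)\max_iK_{ii}=2$. All the matrices then have norm at most one and $\mathbb E|Mx|^2<|x|^2$ for $x\neq0$, so $\Lambda<0$ everywhere. A slightly larger $\eta$ makes $\kappa$ finite and as large as we like, and $d_*$ is then close to $n$.

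**Hausdorff versus Minkowski dimension.** In the next two theorems, either H1–H3 hold and $d_-=\kappa(1-\Delta_n)$, or SGD is perturbed, H1 and H2 hold, and $d_-=d_*$. In both cases $d_*=\kappa n/(\kappa+n)$. Limits of random compact sets are taken in law, for the Hausdorff metric.

**Theorem 3.** *(i) Fix $\zeta>0$, and let $\rho\to0$ and $\varepsilon/\rho\to0$ along a sequence of $\zeta$-admissible pairs. The sets $(\mathcal W-w_*)/\rho$ are tight. Every limit point $\mathcal W_\infty$ satisfies, almost surely,*

$$\dim_{\rm H}\mathcal W_\infty=0,\qquad d_-\le\underline{\dim}_{\rm M}\mathcal W_\infty\le\overline{\dim}_{\rm M}\mathcal W_\infty\le d_* .$$

*(ii) Let $\zeta,\gamma>0$ with $\kappa+\zeta\le2$. Fix a sufficiently small $\rho$ and let $\varepsilon\to0$. Every limit point $\mathcal W_0$ of $\mathcal W$ satisfies, with probability at least $1-\gamma$,*

$$\dim_{\rm H}\mathcal W_0\le(\kappa+\zeta)/2,\qquad \underline{\dim}_{\rm M}\mathcal W_0\ge d_--\zeta .$$

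When $d_-$ is close to $\kappa$, the equality of dimensions assumed in [SSDE20] therefore fails for these limits. Their conclusion that the tail index controls the covering numbers is nevertheless correct.

**Generalization along the trajectory.** Let $\ell(w,z)\in[0,1]$ be $L$-Lipschitz in $w$. Let $\mathcal R$ be its population risk, and let $\hat{\mathcal R}_m$ be its empirical risk on $m$ i.i.d. points independent of the run. This is the situation of selecting a checkpoint on held-out data. For a compact set $F$, let $\mathrm{Gen}_{m,L}(F)$ be the supremum of $\mathbb E\sup_F|\hat{\mathcal R}_m-\mathcal R|$ over all such losses and data distributions.

**Theorem 4.** *(i) For all $\zeta,\gamma>0$ there are $C,\rho_0>0$ such that, for all $m$, all such losses and all $\zeta$-admissible pairs with $\rho\le\rho_0$, with probability at least $1-\gamma$,*

$$\sup_{w\in\mathcal W}|\hat{\mathcal R}_m(w)-\mathcal R(w)|\le\frac2{\sqrt m}+\sqrt{\frac{\kappa\log^+(\rho L\sqrt m)+C}{2m}} .$$

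*(ii) Let $m,L\to\infty$ with $\log m=o(\log L)$ and $\log L=o(m)$. Almost surely,*

$$d_--o(1)\le\frac{2m\,\mathrm{Gen}_{m,L}(\mathcal W_\infty)^2}{\log L}\le d_*+o(1).$$

On the training sample, the bounds of [SSDE20, DVDS24, TBD+25] combine a geometric term with a term measuring the dependence between data and trajectory. Theorem 1 evaluates the geometric term. We do not bound the dependence term, and $\kappa$ alone cannot do so, because for a linear model $\kappa$ does not depend on the labels.

Finally, [SSDE20] observed that the step-size and the batch size affect their estimated index. The next statement gives the direction for $\kappa$. It is the finite-dataset version of a result for Gaussian data [GSZ21, DM24].

**Proposition 2.** *If $\kappa>1$, then decreasing $\eta$ or increasing $b$ does not decrease $\kappa$.*

## 4 Verifying the Assumptions

Let $Z$ be a symmetric $n\times n$ matrix with zero diagonal and independent entries above it, uniform on $[-1,1]$.

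**Proposition 3.** *For every $c_0>0$ there is $C$ with the following property. If $K_0$ is symmetric, $\|K_0\|\le n^{c_0}$ and $n^{-c_0}\le\beta\le1$, then $K_0+\beta Z$ satisfies H3(b) with $t=n^{-C}$, with probability at least $1-2^{-n}$.*

**Example 1.** Let $b=1$ and let $20$ divide $n$. Take $v\in\mathbb R^n$ with $v_i^2=3$ for $n/20$ indices and $v_i^2=1/2$ for the others. Put

$$K=vv^\top+\mu\Big(I+\frac Z{2n}\Big),\qquad\mu=10^{-3}.$$

With probability at least $1-2^{-n}$, H1–H3 hold with $2<\kappa<5$, $\chi=\log2$, $D=1$ and $t=n^{-O(1)}$. For every smooth model with this kernel at $w_*$, whatever its number of parameters, constant step-size SGD has dimension $\kappa-O(\log^2n/n)$.

## 5 Conclusion

Near an interpolating minimum, the box-counting dimension of SGD is its Kesten tail index, up to a correction that vanishes with the sample size. The dimension is carried by the loss spikes. They form a countable set in the limit, which is why the Hausdorff dimension misses them.

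The results are local and concern exponents. The prefactors depend on the model, and the constant $C_D$ is large and not optimized. For an exactly constant step-size, we locate the dimension in a short interval but do not determine its exact value.

## References

- [ADS+24] R. Andreeva, B. Dupuis, R. Sarkar, T. Birdal, U. Şimşekli. Topological generalization bounds for discrete-time stochastic optimization algorithms. arXiv:2407.08723.
- [BLGS21] T. Birdal, A. Lou, L. Guibas, U. Şimşekli. Intrinsic dimension, persistent homology and generalization in neural networks. arXiv:2111.13171.
- [BS88] P. Baxendale, D. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*, 1988.
- [CDE+21] A. Camuto, G. Deligiannidis, M. Erdogdu, M. Gürbüzbalaban, U. Şimşekli, L. Zhu. Fractal structure and generalization properties of stochastic optimization algorithms. arXiv:2106.04881.
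- [CE24] D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209.
- [DDS23] B. Dupuis, G. Deligiannidis, U. Şimşekli. Generalization bounds with data-dependent fractal dimensions. arXiv:2302.02766.
- [DM24] E. Damek, S. Mentemeier. Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868.
- [DS89] D. Donoho, P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 1989.
- [DVDS24] B. Dupuis, P. Viallard, G. Deligiannidis, U. Şimşekli. Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets. *JMLR*, 2024.
- [GH26] B. Gess, D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079.
- [GLP16] Y. Guivarc'h, É. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. arXiv:1204.6004.
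- [GSZ21] M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.
- [HM21] L. Hodgkinson, M. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.
- [HS17] M. Hochman, B. Solomyak. On the dimension of Furstenberg measure for $SL_2(\mathbb R)$ random matrix products. *Invent. Math.*, 2017.
- [HSKM22] L. Hodgkinson, U. Şimşekli, R. Khanna, M. Mahoney. Generalization bounds using lower tail exponents in stochastic optimizers. arXiv:2108.00781.
- [JPS07] T. Jordan, M. Pollicott, K. Simon. Hausdorff dimension for randomly perturbed self affine attractors. *Comm. Math. Phys.*, 2007.
- [Kar67] S. Karlin. Central limit theorems for certain infinite urn schemes. *J. Math. Mech.*, 1967.
- [Kes73] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 1973.
- [KLS06] G. Kozma, Z. Lotker, G. Stupp. The minimal spanning tree and the upper box dimension. *Proc. Amer. Math. Soc.*, 2006.
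- [LWA22] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914.
- [Sch98] R. Schilling. Feller processes generated by pseudo-differential operators: on the Hausdorff dimension of their sample paths. *J. Theoret. Probab.*, 1998.
- [SSDE20] U. Şimşekli, O. Sener, G. Deligiannidis, M. Erdogdu. Hausdorff dimension, heavy tails, and generalization in neural networks. arXiv:2006.09313.
- [TBD+25] M. Tuci, L. Bastian, B. Dupuis, N. Navab, T. Birdal, U. Şimşekli. Stability, complexity and data-dependent worst-case generalization bounds. arXiv:2507.06775.

---

# Supplementary Document

Sections S1 and S2 assume H1 and H2 and cover both algorithms, with $\alpha_k=1$ for a constant step-size. Unless stated otherwise, constants $c,C$ may depend on the model, the algorithm, the chosen exponents and $\gamma$. They never depend on $\varepsilon$, $\rho$ or $\delta$.

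## S1 Additional Technical Background

Let $\mathcal F_k$ be generated by the first $k$ steps. Write $R_k=r(w_k)$ and $s_k=|R_k|+\varepsilon$. Let $P_B$ be the coordinate projection of $\mathbb R^n$ onto $B$. Define $G:\mathbb R^n\to E$ by $Gc=\sum_ic_ig_i$, so that $G^\top G=K$.

**Linearization.** Near $w_*$, Taylor's formula gives

$$R_{k+1}=A_kR_k+\varepsilon(I-A_k)\xi_k+O\big((|w_k-w_*|+\varepsilon)s_k\big),\qquad A_k=I-\frac{\alpha_k}bKP_{B_k}.\tag{S1}$$

The map $G^\top$ conjugates the matrices that define $\kappa$ to the $A_k$, so both families have the same $\Lambda$.

**The manifold of minima.** By H1, the set $\Gamma=\{r=0\}$ is a $C^3$ manifold near $w_*$. Let $\theta$ be the nearest-point projection onto it. Near $w_*$, the map $\theta$ is $C^2$ and $w\mapsto(\theta(w),r(w))$ is bi-Lipschitz. Since $D\theta\,\nabla r_i$ vanishes on $\Gamma$, it is $O(|r|)$ nearby. Hence

$$s_{k+1}\le Cs_k,\qquad|w_{k+1}-w_k|\le Cs_k,\qquad|\theta(w_{k+1})-\theta(w_k)|\le Cs_k^2.\tag{S2}$$

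**Irreducibility.** If $S$ is a set of $b+1$ indices containing $i$, then

$$g_ig_i^\top=I+bM_{S\setminus\{i\}}-\sum_{j\in S}M_{S\setminus\{j\}}.\tag{S3}$$

A nonzero subspace of $E$ that is invariant under all $M_B$ is therefore invariant under all $g_ig_i^\top$. It contains some $g_i$, and by connectedness it contains all of them. Consequently, the images of any nonzero vector under products of fewer than $n$ matrices span the whole space. By compactness, for each $q>0$, every matrix $\Phi$ and every $x\in\mathbb R^n$,

$$\sum_{j=0}^{n-1}\mathbb E|\Phi A_{j-1}\cdots A_0x|^q\ge c\|\Phi\|^q|x|^q.\tag{S4}$$

## S2 Counting the Spikes

The first lemma uses powers of the distance to an invariant set as Lyapunov functions, an idea from [BS88] that was applied to SGD in [CE24].

**Lemma S1.** *Let $0<p<\kappa<q$. There is $C_1\ge2$ such that the following holds for all sufficiently small $a>0$ and all $\varepsilon\le\rho\le a$. Put*

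$$T=\inf\{k:|R_k|>\rho\text{ or }|w_k-w_*|>a\}.$$

*Call $k<T$ a visit to level $u$ if $u<s_k\le C_1u$, and let $V(u)$ be the number of visits. Then:*

- *(a) $\mathbb E\sum_{k\le T}s_k^q\le C\rho^q$.*
- *(b) If $C_1\varepsilon\le u\le\rho/C_1$ and $v\ge1$, then $\mathbb P(|R_T|>\rho,\ V(u)\le v)\le Cv(u/\rho)^p$.*

*Proof.* (a) Consider the linear recursion $X_{j+1}=A_jX_j+\varepsilon(I-A_j)\xi_j$ with $X_0=x$. Its law is unchanged if we flip all the signs, or only $\xi_0$. Since $\max(|y+z|,|y-z|)\ge\max(|y|,|z|)$, we get for $j\geq1$

$$2\,\mathbb E|X_j|^q\ge\max\Big(\mathbb E|A_{j-1}\cdots A_0x|^q,\ \ \varepsilon^q\,\mathbb E|A_{j-1}\cdots A_1(I-A_0)\xi_0|^q\Big).$$

Here $|(I-A_0)\xi_0|\ge c$, because $K$ is invertible. Apply (S4) with $\Phi$ equal to the product of the last $m$ matrices. This gives

$$\sum_{j=m}^{m+n}\mathbb E|X_j|^q\ge c\,e^{m\Lambda(q)}(|x|+\varepsilon)^q,$$

with $c$ independent of $m$.

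If $k<T$, then (S1) and (S2) show that for the next $m+n$ steps the residuals stay within $C_mas_k$ of the linear recursion started at $R_k$. Since $\Lambda(q)>0$, we can take $m$ large and then $a$ small so that

$$\sum_{j=m}^{m+n}\mathbb E[s_{k+j}^q\mid\mathcal F_k]\ge2(n+1)s_k^q\qquad\text{on }\{k<T\}.$$

Sum this over $k<T\wedge N$, take expectations, and write $S_N=\mathbb E\sum_{k<T\wedge N}s_k^q$. On the left, each time index occurs at most $n+1$ times. The indices from $T\wedge N$ onward contribute at most $C\rho^q$, by (S2). Thus $2(n+1)S_N\le(n+1)S_N+C\rho^q$. Let $N\to\infty$ and use $s_T\le C\rho$. Since $s_k\ge\varepsilon$, this also shows that $T<\infty$ almost surely.

(b) Choose a new $m$ with $\mathbb E\|A_{m-1}\cdots A_0\|^p<1/2$. For $k<T$,

$$s_{k+m}\le\big(\|A_{k+m-1}\cdots A_k\|+C_ma\big)s_k+C_m\varepsilon .$$

For $C_1$ large and $a$ small, it follows that $\mathbb E[s_{k+m}^p\mid\mathcal F_k]\le s_k^p$ on $\{k<T,\ s_k\ge C_1\varepsilon\}$. Enlarge $C_1$ so that $s_k$ grows by a factor of at most $C_1$ within $m$ steps.

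Consider only times that are multiples of $m$ and smaller than $T$. An excursion is a maximal sequence of consecutive such times with $s_k>u$. Since $s_0=\varepsilon\le u$, each excursion begins with a visit to level $u$. By the maximal inequality for nonnegative supermartingales, each excursion reaches $\rho/C_1$ with conditional probability at most $(C_1^2u/\rho)^p$.

If $|R_T|>\rho$, then $s_k>\rho/C_1$ at the last multiple of $m$ before $T$. If also $V(u)\le v$, this happens during one of the first $v$ excursions. A union bound finishes the proof. ∎

The next lemma converts visits into separated points. It is an adapted version of the classical occupancy problem [Kar67].

**Lemma S2.** *In the setting of Lemma S1(b), let $\phi$ be the identity or the map $r$, and let $l\ge1$ be an integer. Suppose that each visit $k$ to level $u$ comes with an event $\mathcal G$ and an index $k'\in(k,k+l]$, both $\mathcal F_{k+l}$-measurable, such that*

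$$\mathbb P(\mathcal G\mid\mathcal F_k)\ge\pi,\qquad\sup_y\ \mathbb P\big(\mathcal G,\ |\phi(w_{k'})-y|\le2\delta\ \big|\ \mathcal F_k\big)\le1/Q .$$

*Then, for every integer $1\le v\le Q$,*

$$\mathbb P\big(|R_T|>\rho,\ N_\delta(\phi(\mathcal W))<\pi v/4\big)\le Cvl(u/\rho)^p+e^{-\pi v/16}.$$

*Proof.* Start a trial at the first visit, then at the first visit at least $l$ steps later, and so on. If $V(u)>vl$, then $v$ trials are completed before $T$.

Keep a list of points. At the end of a trial, add $\phi(w_{k'})$ if $\mathcal G$ occurred and this point is more than $2\delta$ from all listed points. While the list has fewer than $\pi v/4$ points, a trial adds one with conditional probability at least $\pi-\pi v/(4Q)\ge\pi/2$.

Call a trial successful if it adds a point, if the list already has at least $\pi v/4$ points, or if it is never started. The number of successes in $v$ trials stochastically dominates a binomial variable with parameters $(v,\pi/2)$. By Chernoff's bound it is below $\pi v/4$ with probability at most $e^{-\pi v/16}$. No ball of radius $\delta$ contains two listed points. Lemma S1(b) bounds the probability that $|R_T|>\rho$ and $V(u)\le vl$. ∎

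## S3 Anti-Concentration for a Constant Step-Size

This section is purely linear, and its constants are absolute unless they carry the subscript $D$. A *word* $\omega$ is a finite sequence of minibatches. We write $M_\omega$ for the corresponding product, with the first batch applied first.

**Lemma S3.** *If $0<p\le2$ and $\Lambda(p)<0$, then $\mathbb E\|M_{B_k}\cdots M_{B_1}\|^p\le n$ for every $k$.*

*Proof.* Let $\Pi,\Pi'$ be independent copies of the product, and let $a_k=\mathbb E\|\Pi\|^p$. The factors are symmetric and i.i.d., so $\Pi'^\top\Pi$ has the law of a product of length $2k$. If $e,e'$ are top left singular vectors of $\Pi,\Pi'$, then

$$\|\Pi'^\top\Pi\|^p\ge\|\Pi\|^p\|\Pi'\|^p|\langle e,e'\rangle|^p\ge\|\Pi\|^p\|\Pi'\|^p\langle e,e'\rangle^2 .$$

With $\Sigma=\mathbb E[\|\Pi\|^pee^\top]$, this gives $a_{2k}\ge\operatorname{tr}\Sigma^2\ge a_k^2/n$. If $a_k>n$, iteration yields $a_{2^jk}\to\infty$, contradicting $\Lambda(p)<0$. ∎

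**Lemma S4.** *There are $C_0\ge1$ and $c_D>0$ with the following property. Assume H3 and $\Lambda(p)<0$ for some $p\in(0,1]$. Put*

$$h=\frac{C_0\,b\log^2(1/t)}{p\chi},\qquad H=t^{-C_0/p},$$

*and suppose that $h\le c_Dn$. For every nonzero $x\in E$ and every integer $J\ge1$, there is a prefix-free set $\mathcal G_J$ of words of length at most $nJ$ such that:*

- *(i) The minibatch sequence begins with a word of $\mathcal G_J$ with probability at least $e^{-hJ}$.*
- *(ii) Every consecutive subword $\omega'$ of a word of $\mathcal G_J$ satisfies $\|M_{\omega'}\|\le H^J$.*
- *(iii) For every $y\in E$, the sequence begins with some $\omega\in\mathcal G_J$ satisfying $|M_\omega x-y|\le2^{-J}|x|$ with probability at most $e^{-c_DnJ}$.*

*Proof.* Take $c_D\le1/128$, to be decreased in Step 4. Let $\nu$ be the largest multiple of $b$ not exceeding $2c_Dn$. For $C_0$ large we have $b\le h$, and so

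$$b\le h\le c_Dn\le\nu,\qquad 4\nu\le n/16.$$

We call the entries of $G^{-1}z$ the *coordinates* of $z\in E$, and we measure sparsity in these coordinates. By H3(a),

$$\sqrt t\,|c|\le|Gc|\le|c|/\sqrt t,\qquad\|M_B\|\le1/t .$$

In coordinates, $M_B$ is the map $c\mapsto c-\frac1bP_BKc$. It changes only the coordinates in $B$.

A word of $\mathcal G_J$ consists of $J$ phases. Each phase has a prescribed *kick*, which creates a large sparse vector, followed by a random *run*. We describe a phase started at $x$. Set $U=(10n^3)^{1/p}$.

*Step 1: the kick.* Let $B_*$ maximize $\|M_B\|$, and let $e$ be a unit eigenvector of $M_{B_*}$ whose eigenvalue satisfies $|\lambda_*|=\|M_{B_*}\|>1$. Since $\lambda_*\ne1$, the vector $e$ is $b$-sparse.

By H3(a), some $i$ has $|\langle g_i,x\rangle|\ge\sqrt{t/n}\,|x|\ge t|x|$. Apply H3(b) to the coordinates of $e$ and of $g_i$. The two resulting sets of indices intersect, so some $j$ has $|\langle e,g_j\rangle|\ge t^{3/2}$ and $|K_{ji}|\ge t$. Hence

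$$|\langle e,\ g_jg_j^\top g_ig_i^\top x\rangle|\ge t^{7/2}|x|.$$

The absolute values of the coefficients in (S3) sum to at most $2n\le t^{-2}$. Expanding both factors, we find a word $\omega_0$ of length at most two with $|\langle e,M_{\omega_0}x\rangle|\ge t^8|x|$. Choose the first such word in a fixed order.

The kick is $\omega_0$ followed by $j_*$ copies of $B_*$, where $j_*$ is minimal with $|\lambda_*|^{j_*}\ge6Ut^{-12}$. Note that $j_*$ does not depend on $x$. The kick sends $x$ to $x+z$, where

$$z\text{ is }3b\text{-sparse},\qquad|z|\ge5Ut^{-4}|x|.\tag{S5}$$

Its subwords have norm at most $6Ut^{-15}$. By H3(c), $j_*+2\le C\log(1/t)/(p\chi)$. For $C_0$ large, therefore,

$$(j_*+2)\,b\log(1/t)+\log8\le h.\tag{S6}$$

*Step 2: the run.* The run consists of $\nu/b$ random minibatches, that is, $\nu$ draws of an index. For an invertible $M$, put

$$\psi(M)=\prod_j\max\big(1,\sigma_j(M^{-1})\big)=\max_{0\le j\le n}\big\|\textstyle\bigwedge^jM^{-1}\big\|,$$

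where the $\sigma_j$ are singular values. The second expression shows that $\psi$ is submultiplicative.

Let $c^0=G^{-1}z$, and let $c^1,\dots,c^{\nu/b}$ be its successive images during the run. All of them are $4\nu$-sparse. Let $i_0$ index a coordinate of $c^0$ of largest absolute value. Call a draw of $i$ in the $j$-th batch *visible* if

- $|(Kc^{j-1})_i|\ge t|c^{j-1}|$, and
- $i$ belongs neither to the support of $c^0$ nor to another batch of the run.

By H3(b), the first requirement fails with probability at most $1/4$. The second fails with probability at most $4\nu/n\le1/16$.

Call the run *good* if the following four conditions hold.

1. All its consecutive subwords have norm at most $U$.
2. The product of $\psi(M_B)$ over its batches is at most $e^{10D\nu}$.
3. The index $i_0$ is never drawn.
4. At least $\nu/2$ draws are visible.

The failure probabilities are at most $1/10$, $1/10$, $1/64$ and $5/8$, respectively. The first bound follows from Lemma S3 and a union bound over at most $n^2$ subwords. The second and fourth follow from Markov's inequality, with H3(d) for the second. The third holds because $\nu/n\le1/64$. Thus the run is good with probability at least $1/8$.

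Define $\mathcal G_J$ by concatenating $J$ phases with good runs, each started at the endpoint of the previous one. The length of each phase is determined by the past, so $\mathcal G_J$ is prefix-free. Each minibatch has probability at least $n^{-b}\ge t^b$, so (S6) gives (i). We have $6U^2t^{-15}\le H$ for $C_0$ large, which gives (ii). Each phase has length at most $n$, by (S6) and $h\le\nu\le n/64$.

*Step 3: reading the run from its endpoint.* Consider a good run. Its coordinate $i_0$ never changes, so

$$|c^j|\ge|c^0|_\infty\ge t|z|\qquad\text{for all }j.$$

A visible index $i$ is updated exactly once, starting from zero. Hence, by (S5),

$$|c^{\nu/b}_i|\ge t^2|z|/b\ge t^3|z|\ge5Ut^{-1}|x|.\tag{S7}$$

The endpoint $x^+$ of the phase differs from $Gc^{\nu/b}$ by the image of $x$ under the run, which has norm at most $U|x|$. In particular,

$$|x^+|\ge t^{3/2}|z|-U|x|\ge|x|.$$

For $y\in E$, let $S(y)$ index its $4\nu$ coordinates of largest absolute value, with ties broken in a fixed way. Suppose that $|x^+-y|\le|x|$. Then each coordinate of $y$ is within $2Ut^{-1/2}|x|$ of the corresponding entry of $c^{\nu/b}$. At most $4\nu$ coordinates of $y$ exceed this threshold, and by (S7) every visible coordinate does. We conclude that

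$$|x^+-y|\le|x|\quad\Longrightarrow\quad\text{at least }\nu/2\text{ draws of the run lie in }S(y).\tag{S8}$$

The set $S(y)$ does not depend on $x$. Order each batch at random. Any $j$ specified draws all lie in $S(y)$ with probability at most $(4\nu/n)^j$. So the right-hand side of (S8) has probability at most $2^\nu(4\nu/n)^{\nu/2}$.

*Step 4: induction over the phases.* Let $x_j$ be the endpoint after $j$ phases. Put $F_0\equiv1$ and

$$F_j(\varrho)=\sup_y\ \mathbb P\big(\mathcal G_j,\ |x_j-y|\le\varrho|x|\big).$$

Let $\omega$ be the word of one phase with a good run. Every batch satisfies $\psi(M_B)\le t^{-b}$. By (S6) and condition 2, $\psi(M_\omega)\le e^{(10D+1)\nu}$.

The word uses at most $4\nu$ distinct gradients. The map $M_\omega$ preserves their span and is the identity on its orthogonal complement. Within the span, the preimage of the unit ball lies in an ellipsoid with semi-axes $\max(1,\sigma_i(M_\omega^{-1}))$. This ellipsoid contains the unit ball, so a volume comparison covers it by at most $3^{4\nu}\psi(M_\omega)$ unit balls. It follows that the preimage in $E$ of any ball is covered by at most $3^{4\nu}e^{(10D+1)\nu}$ balls of twice its radius.

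Now fix $y$ and $\varrho\le1$, and split the event defining $F_j(\varrho)$ according to the word $\omega$ of the last phase. Since $|x_{j-1}|\ge|x|$, (S8) shows that at least $\nu/2$ draws in the run of $\omega$ lie in $S(y)$. The batches that follow the first $j-1$ phases are independent of those phases. Each $\omega$ therefore contributes at most

$$\mathbb P(\omega)\,3^{4\nu}e^{(10D+1)\nu}F_{j-1}(2\varrho).$$

The probabilities of all possible kicks sum to at most $3$, because kicks have only three possible lengths. Thus

$$F_j(\varrho)\le3\cdot2^\nu(4\nu/n)^{\nu/2}\,3^{4\nu}e^{(10D+1)\nu}F_{j-1}(2\varrho)\le e^{-\nu}F_{j-1}(2\varrho),$$

provided that $\sqrt{8c_D}\le e^{-10D-2}/486$. Iterating from $\varrho=2^{-J}$ gives $F_J(2^{-J})\le e^{-\nu J}$, which implies (iii). ∎

## S4 Postponed Proofs

Given $\zeta,\gamma>0$, take a small $\zeta'\in(0,\zeta/2)$. Apply Lemma S1 with $p=\kappa-\zeta'$ and $q=\kappa+\zeta'$. By Markov's inequality, the event

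$$\Omega_0=\Big\{\sum_{k\le T}s_k^q\le C\rho^q\Big\}$$

has probability at least $1-\gamma/2$ for a suitable $C$. For $k<T$ we have $\varepsilon\le s_k\le2\rho$. On $\Omega_0$, (S2) and admissibility therefore give

$$\sum_{k<T}|\theta(w_{k+1})-\theta(w_k)|\le C\big(\rho^2+\varepsilon^2(\rho/\varepsilon)^q\big)\le C\rho.\tag{S9}$$

Hence $|w_k-w_*|\le C\rho$ for all $k\le T$. Choose $\rho_0$ so that $C\rho_0\le a$. Then $|R_T|>\rho$ and $T=\tau$ on $\Omega_0$.

### S4.1 Proof of Proposition 1

Both upper bounds follow from the definition of $\Omega_0$. For the lower bound, consider the levels $u_j=\rho e^{-j}$ that lie in $[C_1\varepsilon,\rho/C_1]$. By Lemma S1(b),

$$\mathbb P\big(\Omega_0,\ V(u_j)\le e^{j(\kappa-2\zeta')}\big)\le Ce^{-j\zeta'}.$$

These probabilities sum to at most $\gamma/2$ over $j\ge j_0$, for a constant $j_0$. Every visit to level $u_j$ has $|R_k|>u_j/2$. For a given $u\ge\varepsilon$, use the smallest $u_j\ge C_1u$. If this does not give an index $j\geq j_0$, then $\rho/u$ is bounded, and the single index $k=\tau$ suffices. ∎

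### S4.2 Proof of Theorem 1

**Upper bound.** Work on $\Omega_0$, and let $0<\delta\le\rho$. Cover the sequence $\theta(w_k)$ greedily, opening a new ball whenever it leaves the current one. This gives

$$N_\delta(\theta(\mathcal W))\le1+\sum_{k<T}\min\Big(1,\frac{|\theta(w_{k+1})-\theta(w_k)|}\delta\Big)\le C(\rho/\delta)^{q/2}.\tag{S10}$$

For $q\le2$, the last step uses $\min(1,z)\le z^{q/2}$, (S2) and $\rho\le1$. For $q>2$, it uses (S9).

For any $u\ge\delta$, at most $C(\rho/u)^q$ iterates have $|R_k|>u$. The other residuals lie in a ball of radius $u$ in $\mathbb R^n$. Since $(\theta,r)$ is bi-Lipschitz,

$$N_\delta(r(\mathcal W))\le C\Big(\frac\rho u\Big)^q+C\Big(\frac u\delta\Big)^n,\qquad N_\delta(\mathcal W)\le C\Big(\frac\rho u\Big)^q+C\Big(\frac u\delta\Big)^nN_{c\delta}(\theta(\mathcal W)).\tag{S11}$$

Insert (S10) and take $\rho/u=(\rho/\delta)^{(n+q/2)/(n+q)}$. We obtain

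$$N_\delta(\mathcal W)\le C(\rho/\delta)^{q(n+q/2)/(n+q)}\qquad\text{for all }0<\delta\le\rho.\tag{S12}$$

For small $\zeta'$, this is the claimed upper bound.

**Lower bound.** We may assume that $\Delta_n<1$. Put $p_0=\min(\kappa,1)/2$. Take $a$ so small that, at every $w$ with $|w-w_*|\le a$, the gradients satisfy H3 with parameters $(t/2,\chi/2,2D)$, and their matrices satisfy $\Lambda(p_0)<0$. Let $h$, $H$ and $c_*=c_{2D}$ be the quantities in Lemma S4 for these parameters and the exponent $p_0$.

Repeating the most unstable batch shows that $\Lambda(s)\ge s\chi-b\log n$. Hence $\kappa\le b\log(1/t)/\chi$. For $C_D$ large enough, we therefore have

$$\frac{h+10\kappa\log H}{c_*n}\le\frac{\Delta_n}2<\frac12.\tag{S13}$$

In particular, Lemma S4 applies at every such $w$.

Let $\lambda$ be a large integer with $\delta=\rho e^{-\lambda}\ge\varepsilon$. Set

$$J=\Big\lceil\frac{\kappa\lambda}{c_*n}\Big\rceil,\qquad u=\delta H^{5J}.$$

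By (S13), $H^{10J}\le e^\lambda$ for large $\lambda$. Thus

$$u\le H^{-5J},\qquad\varepsilon\le H^{-5J}u,\qquad\rho/u\ge e^{\lambda/2}.\tag{S14}$$

Let $k$ be a visit to level $u$, and freeze the gradients at $w_k$. Let $x$ be the vector in their span with $Dr(w_k)x=R_k$. Then $cu\le|x|\le Cu$. Apply Lemma S4 to these gradients and this $x$. Let $\mathcal G$ be the event that the next batches begin with a word $\omega\in\mathcal G_J$, and on this event put $k'=k+|\omega|$.

We compare SGD with the frozen product. Extend the matrices to $\mathbb R^d$ by the identity on the orthogonal complement of the gradients, and put $z_j=w_{k+j}-w_k+x$. Taylor expansion at $w_k$ gives

$$z_0=x,\qquad z_{j+1}=M_{B_{k+j}}z_j+O\big((|z_j|+|x|)^2+\varepsilon\big).$$

Let $e_j=|z_j-M_{B_{k+j-1}}\cdots M_{B_k}x|$. On $\mathcal G$, as long as the earlier errors are at most $|x|$, Lemma S4(ii) gives $|z_i|\le2H^J|x|$ for $i<j$. Summing the propagated errors and using (S14), we get

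$$e_j\le CnJH^J\big(H^{2J}u^2+\varepsilon\big)\le CnJH^{-2J}u .$$

Since $H\ge2$, for large $\lambda$ this closes the induction and yields $e_j+2\delta\le2^{-J}|x|$ for all $j\le|\omega|$.

Consequently, on $\mathcal G$, the inequality $|w_{k'}-y|\le2\delta$ forces $M_\omega x$ to lie within $2^{-J}|x|$ of $y-w_k+x$. It then lies equally close to the projection of that point onto the span of the gradients. By Lemma S4, the hypothesis of Lemma S2 holds with

$$\pi=e^{-hJ},\qquad Q=e^{\kappa\lambda},\qquad l=nJ .$$

Take $v=\lfloor(\rho/u)^{\kappa-2\zeta'}\rfloor\le Q$. By (S13),

$$\pi v\ge c\exp\big((\kappa-2\zeta')\lambda-(h+5\kappa\log H)J\big)\ge c\exp\big((\kappa(1-\Delta_n/2)-2\zeta')\lambda\big).$$

For small $\zeta'$, this grows exponentially in $\lambda$. Lemma S2 and (S14) give

$$\mathbb P\big(\Omega_0,\ N_\delta(\mathcal W)<\pi v/4\big)\le C\lambda e^{-\zeta'\lambda/2}+e^{-\pi v/16}.$$

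These probabilities sum to at most $\gamma/2$ over $\lambda\ge\lambda_0$, where $\lambda_0$ does not depend on $\varepsilon$ or $\rho$. Monotonicity of $N_\delta$ handles the intermediate scales, and $N_\delta\ge1$ handles $\lambda<\lambda_0$. ∎

### S4.3 Proof of Theorem 2

The upper bound for $\mathcal W$ is (S12). For $r(\mathcal W)$, take $\rho/u=(\rho/\delta)^{n/(n+q)}$ in (S11). Since $r$ is Lipschitz near $w_*$, it remains to prove the lower bound for $r(\mathcal W)$.

**A full-rank word.** Fix a word consisting of $n$ rounds, each listing every minibatch once, and let $l$ be its length. For a unit vector $x\in\mathbb R^n$, let $\Phi_x(\alpha)$ be its image under the corresponding product of matrices $I-\frac{\alpha_j}bKP_{B_j}$. This is a polynomial in $\alpha\in\mathbb R^l$.

Let $x'$ be the image after the first $n-1$ rounds. Choosing multipliers in $\{0,1\}$ realizes every word of length less than $n$. By Section S1, the possible values of $x'$ span $\mathbb R^n$. No coordinate of $x'$ is therefore the zero polynomial, and some real multipliers make all its coordinates nonzero.

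Fix those multipliers and set the multipliers of the last round to zero. The partial derivatives of $\Phi_x$ in the last round are then the vectors $-\frac1bKP_Bx'$. They span $\mathbb R^n$, because the $P_B$ span the diagonal matrices when $b<n$. Hence some $n\times n$ minor of $D\Phi_x$ is a nonzero polynomial. It is nonzero at some interior point of $[1-\sigma,1+\sigma]^l$.

Choose a small box around this point on which the corresponding Jacobian block is nearly constant. On this box, every map that is $C^1$-close to $\Phi_x$ multiplies distances in the selected $n$ variables by at least some $c>0$, for each value of the other variables. By Fubini's theorem, the preimage of a ball of radius $\varrho$ has measure at most $C\varrho^n$. By compactness of the unit sphere, finitely many boxes and uniform constants serve for all $x$.

**The nonlinear steps.** Let $k$ be a visit to level $u$. Fix the signs, and suppose that the next $l$ batches form our word. The map $\alpha\mapsto R_{k+l}/|R_k|$ is then within $O(a+\varepsilon/u)$ of $\Phi_{R_k/|R_k|}$ in $C^1$. Indeed, the derivative of a step in its multiplier differs from its noiseless linearization by $O(au+\varepsilon)$. The Jacobians in $w$ of the later steps and of $r$ differ from their noiseless values at $w_*$ by $O(a)$.

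Let $\mathcal G$ be the event that the batches form this word and the multipliers fall in the appropriate box. For small $a$ and large $u/\varepsilon$, Lemma S2 applies with $\phi=r$, a constant $\pi>0$, and $Q=c(u/\delta)^n$.

For $\delta=\rho e^{-\lambda}\ge\varepsilon$, take $u=\rho e^{-\lambda n/(n+\kappa)}$. Then $(u/\delta)^n=(\rho/u)^\kappa=e^{\lambda d_*}$. For large $\lambda$, the ratio $u/\varepsilon$ is large and $v=\lfloor(\rho/u)^{\kappa-2\zeta'}\rfloor\le Q$. Also $\pi v\ge ce^{\lambda(d_*-2\zeta')}$. The failure probabilities in Lemma S2 are summable over $\lambda$, and we conclude as in Section S4.2. ∎

### S4.4 Proof of Theorem 3

The following conditions on a compact set are closed in the Hausdorff metric:

- it is covered by a given number of closed balls of a given radius;
- it contains a given number of points with mutual distances at least a given value;
- it has at most a given number of points in a given open set.

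A set with $N_\delta\ge N$ contains $N$ points at mutual distance at least $\delta$. By the portmanteau theorem, our estimates therefore pass to weak limits, simultaneously for any finite family of scales. They then hold for all dyadic scales, by taking a decreasing intersection.

(i) On $\Omega_0$, the set $\mathcal W$ lies within $C\rho$ of $w_*$. This gives tightness. Since $q<\kappa+\zeta$ and $\varepsilon/\rho\to0$, the length in (S9) is $o(\rho)$. Thus, for fixed $\delta/\rho$, the set $\theta(\mathcal W)$ eventually lies in the ball of radius $c\delta$ around $w_*$.

It follows from (S11) that, with probability at least $1-\gamma$, the limit has upper Minkowski dimension at most $qn/(n+q)$. It also has at most $C\varrho^{-q}$ points outside the ball of radius $\varrho$ around the origin, for every $\varrho>0$. Hence it is countable. Theorems 1 and 2 give the lower bound, with an arbitrarily small loss in the exponent. Because $\rho\to0$, we may let $\gamma$ and all these losses tend to zero.

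(ii) With probability at least $1-\gamma$, the limit satisfies the lower covering bound of Theorem 1 or 2, the bound (S10), and

$$\#\big(\mathcal W_0\cap\{|r|>u\}\big)\le C(\rho/u)^q\qquad\text{for all }u>0.$$

So $\mathcal W_0\setminus\Gamma$ is countable. The remaining set $\mathcal W_0\cap\Gamma$ lies in $\theta(\mathcal W_0)$, whose upper Minkowski dimension is at most $q/2$. ∎

### S4.5 Proof of Theorem 4

(i) Condition on $\mathcal W$, and take a cover at scale $\delta=1/(L\sqrt m)$. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma/2$,

$$\sup_{\mathcal W}|\hat{\mathcal R}_m-\mathcal R|\le\frac2{\sqrt m}+\sqrt{\frac{\log(4N_\delta(\mathcal W)/\gamma)}{2m}} .$$

Apply (S12) at scale $\min(\delta,\rho)$. Its exponent is at most $\kappa$ when $\zeta'$ is small.

(ii) The same cover and the sub-Gaussian maximal inequality give

$$\mathrm{Gen}_{m,L}(F)\le\frac2{\sqrt m}+\sqrt{\frac{\log(2N_\delta(F))}{2m}}.$$

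With Theorem 3(i), this proves the upper bound.

For the lower bound we may assume $d_->0$. Fix $0<s'<s<d_-$. For large $L$, the set $\mathcal W_\infty$ contains $N=\lfloor L^s\rfloor$ points $y_1,\dots,y_N$ at mutual distance at least $1/L$. Let $z$ be uniform on $\{0,1\}^N$, and put

$$\ell(w,z)=\max_j\ z_j\,(1-L|w-y_j|)_+ .$$

This loss is $L$-Lipschitz and $\ell(y_j,z)=z_j$. The variables $m\hat{\mathcal R}_m(y_j)$ are therefore independent binomials with parameters $(m,1/2)$.

Let $x=\sqrt{s'\log L/(2m)}$, so that $x\to0$ and $mx\to\infty$. By Stirling's formula, each deviation exceeds $x$ with probability at least

$$(m+1)^{-1}e^{-(2+o(1))mx^2}=L^{-s'-o(1)}.$$

Hence at least one does with probability tending to one. Let $s'\uparrow d_-$. ∎

### S4.6 Proof of Proposition 2

Fix $1\le s<\kappa$. For $|S|=b+1$, the matrix of batch size $b+1$ is the average of the $M_{S\setminus\{j\}}$ over $j\in S$. By independence and Jensen's inequality, increasing $b$ cannot increase $\Lambda(s)$.

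For $0<\alpha<1$, the matrix with step-size $\alpha\eta$ is $(1-\alpha)I+\alpha M_B$. It is the conditional mean of a matrix that equals $M_B$ with probability $\alpha$ and $I$ otherwise. Products of $j$ original matrices have $s$-th moment at most $Ce^{-cj}$. By Jensen's inequality, products of $k$ new matrices have $s$-th moment at most $C(1-\alpha+\alpha e^{-c})^k$. In both cases $\Lambda(s)$ stays negative. ∎

### S4.7 Proof of Proposition 3

Assume $n\ge16$, as the claim is otherwise empty. Write $K=K_0+\beta Z$, so that $\|K\|\le\bar K:=n^{c_0}+n$.

Fix a set $S$ of $\lfloor n/16\rfloor$ indices and a unit vector $c$ supported on $S$. The variables $(Kc)_i$ for $i\notin S$ are independent, with densities at most $\sqrt n/(2\beta)$.

For each $S$, take a net of mesh $t/\bar K$ in the unit vectors supported on $S$. If H3(b) fails, then some net point $c$ has $|(Kc)_i|<2t$ for at least $3n/16$ indices outside $S$. A union bound over $S$, the net and these indices bounds the failure probability by

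$$4^n\,(3\bar K/t)^{n/16}\,(2t\sqrt n/\beta)^{3n/16}.$$

This is at most $2^{-n}$ for $t=n^{-C}$ with $C$ large. ∎

### S4.8 Details for Example 1

The matrix $I+Z/(2n)$ has unit diagonal and eigenvalues in $[1/2,3/2]$. All entries of $K$ are nonzero. The only eigenvalue of $M_{\{i\}}$ other than $1$ is $1/2-\mu$ or $-2-\mu$. This gives H1 and H3(a), (c), (d). Proposition 3 gives H3(b).

**Upper bound on $\kappa$.** Condition all $k$ draws to have $v_i^2=3$, an event of probability $20^{-k}$. Since $K\succeq vv^\top$, the conditional mean of $M_B$ has an eigenvalue at most $-2$. Jensen's inequality gives $\Lambda(5)\ge5\log2-\log20>0$, so $\kappa<5$.

**Lower bound on $\kappa$.** For a nonzero symmetric operator $\Sigma$ on $E$, put $\mathcal E=\frac1n\sum_i|\Sigma g_i|^2>0$. The map $\mathcal T\Sigma=\mathbb E[M_B\Sigma M_B]$ is self-adjoint for the Frobenius inner product, and

$$\langle\Sigma,\mathcal T\Sigma\rangle=\|\Sigma\|_F^2-2\mathcal E+\frac1n\sum_i\langle g_i,\Sigma g_i\rangle^2.\tag{S15}$$

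The averages of $v_i^2$ and $v_i^4$ are $5/8$ and $11/16$. Put $e=Gv/|v|^2$ and $f_i=g_i-v_ie$. From the formula for $K$ and $n\ge20$, we get $|e|\le1.01$ and $|f_i|\le2\sqrt\mu$. The Cauchy–Schwarz inequality gives $|\Sigma e|^2\le\frac85\mathcal E$. Now write

$$\langle g_i,\Sigma g_i\rangle=v_i^2\langle e,\Sigma e\rangle+v_i\langle f_i,\Sigma e\rangle+\langle f_i,\Sigma g_i\rangle .$$

The root mean square of the left-hand side over $i$ is at most

$$\big(1.01\sqrt{1.1}+4\sqrt\mu\big)\sqrt{\mathcal E}<\sqrt{2\mathcal E}.$$

By (S15), the largest eigenvalue of $\mathcal T$ is less than one. Since $\mathcal T$ preserves the positive semidefinite cone, this eigenvalue is its spectral radius. Finally, $\mathbb E\|M_{B_k}\cdots M_{B_1}\|_F^2=\operatorname{tr}\mathcal T^kI$. Thus $\Lambda(2)<0$, and $\kappa>2$ by continuity of $\Lambda$. ∎
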